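\documentclass[10pt,a4paper]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\nS}[1]{\|#1\|_{\Sc}}

\title{A Short Proof of the DRACO Bound for\\
Decentralized Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DRACO, due to Jeong and Kountouris, trains a model over a serverless wireless
network in which users compute and transmit on their own clocks. Its main
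theorem bounds the smallest expected squared gradient norm along a run, and the
original proof passes through three propositions and four lemmas. In this paper,
we derive the theorem from one application of the classical descent inequality.
No hypothesis is added, the first term of the bound improves by a factor
proportional to the number of users, and the other five terms disappear. The
reason is that, for the permitted step sizes, the bound already holds at the
initial model. We then use the same inequality and one induction to obtain a
bound that improves with the training time, provided that enough updates arrive
and none is too old. Two examples show that neither proviso can be dropped.
\end{abstract}

\section{Introduction}\label{sect:intro}

Federated learning over wireless devices often has to work without a server and
without common training rounds. Links are directed and unreliable, and devices
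run at different speeds. Jeong and Kountouris \cite{draco} designed DRACO for
this setting. Users push local updates to their neighbors along a continuous
timeline, each user accepts at most $\Psi$ messages per period, and a temporary
hub unifies the models at the end of each period.

For $N>4$ users, $B$ local steps, $\Psi\geq3$, and step size
$\gamma\leq1/(8BLN\Psi)$, their Theorem~1 states
that\footnote{All statements and numbers quoted from \cite{draco} are those of
its arXiv version.}
\begin{equation}\label{eq:original}
\min_t\E\big[\|\nabla f(\x_t)\|^2\,\big|\,\Q\big]\leq
\mathcal{O}\Big(\frac{\F}{B\gamma\Psi}+\frac{\zeta^2}{N-4}+\sigma^2+N\zeta^2
+BL^2\gamma^2\sigma^2+\frac{L\gamma\rho^2\sigma^2}{N\Psi}\Big).
\end{equation}
Here $\F$ is the initial optimality gap, and the other symbols are defined
below. The proof in \cite{draco} estimates the drift during local training and
the drift of the reference models in terms of each other. It solves this coupled
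system and inserts the result into a descent estimate for each user.

In this work, we first show that none of these estimates is needed. The right
side of \eqref{eq:original} does not involve the training time. The step-size
condition makes its first term at least $8NL\F$, whereas smoothness gives
$\|\nabla f(\x_0)\|^2\leq2L\F$. This proves the theorem as stated. The complete
argument is Lemma~\ref{lemma:descent} followed by Theorem~\ref{thm:main}.

Second, this argument shows that \eqref{eq:original} does not by itself certify
any progress. A stronger claim appears near the end of the appendix of
\cite{draco}, where the first term is divided by the number of periods before
that factor is discarded. Under the stated assumptions alone, that claim is
false (Section~\ref{sect:examples}). Theorem~\ref{thm:horizon} proves it, with
smaller constants, under the conditions that the original calculation uses
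implicitly, and relaxes those conditions. This second result is a supplement,
and the proof of \eqref{eq:original} does not depend on it.

\subsection{Related Works}

\textbf{Analyses over periods of participation}\quad
The closest work is \cite{draco}, and we know of no other proof of its theorem.
That proof adapts the nested recurrences developed by Wang and Ji \cite{wangji}
for arbitrary client participation. Their bound has the number of rounds in the
denominator of its first term, so our observation about the initial model does
not replace their analysis.

\textbf{Descent with inexact gradients}\quad
The descent inequality and its consequence
$\|\nabla f(\x)\|^2\leq2L(f(\x)-\inf f)$ are textbook facts \cite{nesterov}. The
version for an arbitrary direction, our Lemma~\ref{lemma:descent}, is also
standard; see \cite{page,biased}. Ajalloeian and Stich \cite{biased} analyze
stochastic gradient descent (SGD) when the gradient error has a relative and an
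absolute part. The summation that ends the proof of Theorem~\ref{thm:horizon} is
the same as theirs. Our part is to show that a period of DRACO has an error of
this form.

\textbf{Local and asynchronous SGD}\quad
Comparing all gradient evaluation points with one reference sequence is the idea
behind perturbed iterate analysis \cite{mania} and the analysis of local SGD
\cite{stich}. General frameworks of this kind are given in \cite{even,birch}. We
borrow the idea for Theorem~\ref{thm:horizon}, taking the models broadcast by
the hubs as the reference. No result from these works is assumed in our proofs.

\section{System Model}\label{sect:model}

We recall the setting of \cite{draco}. The users $\mathcal{U}=\{1,\dots,N\}$
seek to minimize
\[
f(\x):=\frac1N\sum_{i\in\mathcal{U}}f_i(\x),\qquad\x\in\mathbb{R}^d,
\]
whose minimum value is denoted by $f^*$. User $i$ holds a reference model
$\x_t^{(i)}$ at time $t\in[0,T)$. All users start from the input $\x_0$, and
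$\F:=f(\x_0)-f^*$.

\subsection{The virtual global model}
The symbol $\nabla f(\x_t)$ can be read as the gradient at the average model
$\frac1N\sum_i\x_t^{(i)}$ or, as in the proofs of \cite{draco}, as
$\frac1N\sum_i\nabla f_i(\x_t^{(i)})$. We evaluate it only at instants when all
users hold the same model, so our results hold under both readings.

\subsection{Communication system}
A message from $i$ to $j$ at time $t$ has weight $q_t^{ij}\geq0$. The weights of
a transmission satisfy $\sum_{j\neq i}q_t^{ij}=1$ and
$\sum_{j\neq i}(q_t^{ij})^2\leq\rho^2<1$. We write $\Q$ for the collection of
all weights. As in the analysis of \cite{draco}, delivered messages are
undistorted.

\subsection{Local gradient computations}
To compute an update, user $i$ copies its reference model into $\y_0$ and sets
\begin{equation}\label{eq:update}
\y_{b+1}=\y_b-\gamma g_i(\y_b)\quad(0\leq b<B),\qquad
\Delta^{(i)}=\y_B-\y_0=-\gamma\sum_{b=0}^{B-1}g_i(\y_b),
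\end{equation}
where $\gamma>0$ and $g_i$ is a stochastic gradient of $f_i$. We say that the
update is \emph{started} when $\y_0$ is copied.

\begin{assumption}[Computation time]\label{as:time}
The computation times of user $i$ are exponential with rate $\lambda_i$.
\end{assumption}

\section{The DRACO Algorithm}\label{sect:draco}

Computations and transmissions follow separate schedules. At a computation
event, a user evaluates \eqref{eq:update} and stores the result, leaving its
reference model unchanged. At a transmission event, user $i$ sends its stored
update, and each recipient $j$ performs
\begin{equation}\label{eq:aggregate}
\x^{(j)}\leftarrow\x^{(j)}+q_t^{ij}\Delta^{(i)}.
\end{equation}

\subsection{Periodic Unification}
At every positive multiple of $P$, one user acts as the hub, and all the others
adopt its reference model. Period $m$ is the interval $[mP,(m+1)P)$, and
$K:=\lfloor T/P\rfloor$ is the number of complete periods. We write $\z_m$ for
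the common model with which period $m$ begins. Thus $\z_0=\x_0$, and $\z_{m+1}$
is the hub's model at the end of period $m$. If the run stops exactly at $KP$,
any user may be designated as the last hub.

\begin{assumption}[Message budget]\label{as:budget}
No user receives more than $\Psi$ messages in a period.
\end{assumption}

This combines Assumption~2 and Definition~1 of \cite{draco}. We will need only
its consequence that the weights received by a user in a period sum to at most
$\Psi$. That also holds if $\Psi$ counts aggregation steps of total weight one,
which is how it enters the appendix of \cite{draco}.

\section{Convergence Analysis}\label{sect:analysis}

The remaining hypotheses of \cite{draco} are the following.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
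For all $i$ and $\x$, we have $\E[g_i(\x)\mid\x]=\nabla f_i(\x)$ and
$\E[\|g_i(\x)-\nabla f_i(\x)\|^2\mid\x]\leq\sigma^2$.
\end{assumption}

\begin{assumption}[Gradient divergence]\label{as:div}
For all $i$ and $t\in[0,T)$, we have
$\|\nabla f_i(\x_t^{(i)})-\nabla f(\x_t)\|\leq\zeta$.
\end{assumption}

\begin{lemma}[Descent inequality]\label{lemma:descent}
Under Assumption~\ref{as:smooth}, if $\eta\geq0$ and $L\eta\leq1$, then for all
$\x,\vv\in\mathbb{R}^d$,
\[
f(\x-\eta\vv)\leq f(\x)-\frac\eta2\|\nabla f(\x)\|^2
+\frac\eta2\|\vv-\nabla f(\x)\|^2 .
\]
\end{lemma}

\begin{proof}
As an average of $L$-Lipschitz maps, $\nabla f$ is $L$-Lipschitz. Hence
\[
f(\x-\eta\vv)-f(\x)=-\int_0^\eta\langle\nabla f(\x-s\vv),\vv\rangle\,ds
\leq-\eta\langle\nabla f(\x),\vv\rangle+\frac{L\eta^2}{2}\|\vv\|^2 .
\]
Use $L\eta^2\leq\eta$ and complete the square.
\end{proof}

\begin{theorem}[The DRACO bound]\label{thm:main}
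Under Assumption~\ref{as:smooth}, if $\gamma\leq\frac1{8BLN\Psi}$, then
\begin{equation}\label{eq:main}
\min_t\E\big[\|\nabla f(\x_t)\|^2\,\big|\,\Q\big]\leq\frac{\F}{4NB\gamma\Psi}.
\end{equation}
In particular, \eqref{eq:original} holds, with implied constant $1/20$, under
Assumptions~\ref{as:time}--\ref{as:div} for all such $\gamma$, all $N>4$, and
all $\Psi\geq3$.
\end{theorem}

\begin{proof}
Put $\eta=8NB\gamma\Psi$, so that $L\eta\leq1$. Lemma~\ref{lemma:descent} with
$\x=\x_0$ and $\vv=\nabla f(\x_0)$ gives
\[
f^*\leq f\big(\x_0-\eta\nabla f(\x_0)\big)
\leq f(\x_0)-4NB\gamma\Psi\,\|\nabla f(\x_0)\|^2 .
\]
The minimum over $t$ is at most the value $\|\nabla f(\x_0)\|^2$ at $t=0$, which
proves \eqref{eq:main}. For $N>4$ we have $4N\geq20$, and the other five terms
of \eqref{eq:original} are nonnegative.
\end{proof}

\noindent\textbf{Remark.}\quad
The instant $t=0$ is part of the minimum in \cite{draco}, whose proof ends by
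minimizing over $\{0,P,\dots,(K-1)P\}$. Restricting to $t>0$ would change
nothing, since all models equal $\x_0$ until the first update arrives.

\medskip
This completes the proof of the main theorem of \cite{draco}. We now turn to the
supplementary bound, which improves as training proceeds.

Let $\Sc$ be the full schedule, consisting of $\Q$, the event times, and the
choice of hubs. We take it to be independent of the mini-batch sampling, so that
Assumption~\ref{as:noise} also holds given $\Sc$. Let $w_m\in[0,\Psi]$ be the
total weight of the updates received in period $m$ by the hub that closes this
period, and let $W:=\sum_{m<K}w_m$. Updates may cross unification instants, up
to the following limit.

\begin{assumption}[Age of updates; for Theorem~\ref{thm:horizon} only]
\label{as:age}
An update received in period $m$ was started in period $m-N$ or later.
\end{assumption}

\begin{theorem}[Dependence on the training time]\label{thm:horizon}
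Let Assumptions~\ref{as:time}--\ref{as:age} hold, with $N>4$, $\Psi\geq3$,
$K\geq1$, and $\gamma\leq\frac1{8BLN\Psi}$. Then
\begin{equation}\label{eq:weighted}
\sum_{m<K}w_m\,\E\big[\|\nabla f(\z_m)\|^2\,\big|\,\Sc\big]
\leq\frac{8\F}{3B\gamma}+12(\sigma+\zeta)^2W .
\end{equation}
If also $w_m\geq c\Psi$ almost surely for all $m<K$ and a constant $c>0$, then
\begin{equation}\label{eq:horizon}
\min_t\E\big[\|\nabla f(\x_t)\|^2\,\big|\,\Q\big]
\leq\frac1K\sum_{m<K}\E\big[\|\nabla f(\z_m)\|^2\,\big|\,\Q\big]
\leq\frac1c\Big(\frac{8\F}{3B\gamma\Psi K}+18\sigma^2+36\zeta^2\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Remark.}\quad
The proof, given in Appendix~\ref{appx}, treats a period as one inexact gradient
step and applies Lemma~\ref{lemma:descent} to it. The error is bounded by the
triangle inequality, so neither the unbiasedness of the gradients nor $\rho$
plays a role. Both additional conditions occur in stronger forms in
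\cite[Appendix~A.4]{draco}. There, moving $B\Psi\nabla f_i$ inside the integral
of the received weights presumes that these weights total exactly $\Psi$, which
is the case $c=1$. Applying the local drift estimate to a stored update presumes
that it was started from the sender's current model. For $c=1$, each term of
\eqref{eq:horizon} is at most the corresponding term in step~(b) of the last
display of that appendix.

\section{Examples}\label{sect:examples}

Both examples use $N=5$ users on a cycle. Every broadcast reaches the two
neighbors, each with weight $1/2$. We take $f_i=f$, exact gradients, $B=L=1$,
$T=KP$, and $\gamma=1/(40\Psi)$.

\textbf{An unused budget}\quad
Let $f(x)=x^2/2$, $x_0=1$, and $\Psi=K\geq3$. Each user broadcasts once per
period, and hence receives total weight one per period. An update started in
$[0,1]$ lies in $[-\gamma,0]$. By induction over the events, all reference
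models stay in $[1-K\gamma,1]=[39/40,1]$, whatever the computation times. They
differ from one another by at most $\gamma$, so
Assumptions~\ref{as:time}--\ref{as:div} hold with $\sigma=0$ and $\zeta=\gamma$.
The left side of \eqref{eq:original} is at least $(39/40)^2$. However,
$\F/(B\gamma\Psi K)=20/K$, and the other five terms also tend to zero as
$K\to\infty$. Thus these assumptions do not allow the first term of
\eqref{eq:original} to be divided by $K$.

\textbf{Updates of unbounded age}\quad
Let $f(u,v)=u^2/2+v^2/4$, $\x_0=(1,2)$, and $\Psi=4$. Consider a schedule in
which each user computes only one update, started from $\x_0$, and all users
broadcast their stored updates simultaneously twice per period. Then $w_m=2$,
and the models always agree, so $\sigma=\zeta=0$. Every model has the form
$\x_0-\tau(1,1)$, where
\[
\|\nabla f\|^2=(1-\tau)^2+(1-\tau/2)^2\geq1/5 .
\]
The left side of \eqref{eq:weighted} is at least $2K/5$, while the right side
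does not depend on $K$. Hence \eqref{eq:weighted} requires some limit on the age
of updates.

\section{Concluding Remarks and Future Directions}

The main theorem on DRACO follows from smoothness and the step-size condition
alone. Communication becomes relevant when one asks for a bound that improves
with time, and the rate in Theorem~\ref{thm:horizon} is governed by the weight
actually delivered to the hubs. Two refinements of that theorem would be useful.
\begin{itemize}
\item \textbf{A smaller noise floor.} Our argument ignores cancellation in the
gradient noise. Exploiting it requires keeping track of how often the same
update is delivered.
\item \textbf{Random ages.} Assumption~\ref{as:age} can be enforced by discarding
old updates. One could instead look for a bound in terms of the rates
$\lambda_i$ and the transmission delays.
\end{itemize}

\appendix
\numberwithin{equation}{section}
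\numberwithin{lemma}{section}

\section{Proofs}\label{appx}

This appendix concerns Theorem~\ref{thm:horizon} only and works under its
hypotheses.

\subsection{Preliminaries}

Fix the schedule and write $\nS{X}:=\E[\|X\|^2\mid\Sc]^{1/2}$. This is an $L^2$
norm, and the weights are now constants. Almost surely the schedule has finitely
many events. By induction over them, Assumptions~\ref{as:smooth}
and~\ref{as:noise} show that every model and every stochastic gradient has
finite norm. Since $f$ grows at most quadratically, each $f(\z_m)$ is
integrable.

For $0\leq m<K$, let $I_m:=\{\max(0,m-N),\dots,m\}$. Let $\mathcal{G}_m$ be the
finite family of stochastic gradients belonging to updates started in the
periods of $I_m$. Define
\[
G_m:=\nS{\nabla f(\z_m)},\qquad
e_m:=\max_{\g\in\mathcal{G}_m}\nS{\g-\nabla f(\z_m)},\qquad
M_m:=G_m+e_m,
\]
with $e_m=0$ if $\mathcal{G}_m$ is empty. Every $\g\in\mathcal{G}_m$ satisfies
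$\nS{\g}\leq M_m$.

By \eqref{eq:update} and Assumption~\ref{as:age}, an update received in period
$m$ has norm at most $B\gamma M_m$. By \eqref{eq:aggregate} and the budget, each
reference model of period $m$ is therefore within $B\gamma\Psi M_m$ of $\z_m$.
An update started in this period moves at most $B\gamma M_m$ farther during its
local steps. Since $LB\gamma\Psi\leq\frac1{8N}$ and $\Psi+1\leq\frac43\Psi$, we
obtain
\begin{equation}\label{eq:move}
L\nS{\z_{m+1}-\z_m}\leq\frac{M_m}{8N},\qquad
L\nS{\y-\z_m}\leq\frac{M_m}{6N},
\end{equation}
where $\y$ is any local iterate of an update started in period $m$.

\subsection{A lemma on the gradient error}

\begin{lemma}\label{lemma:error}
Let $H_m:=\max\{G_m,\,6(\sigma+\zeta)\}$. Then $e_m\leq H_m/2$ for $0\leq m<K$.
\end{lemma}

\begin{proof}
Fix $m$ and assume the claim for all $l<m$; for $m=0$ this assumes nothing. For
$l<m$ we then have $M_l\leq\frac32H_l$, so smoothness and \eqref{eq:move} give
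\[
H_l-H_{l+1}\leq|G_l-G_{l+1}|\leq L\nS{\z_{l+1}-\z_l}\leq\frac{3}{16N}H_l .
\]
By Bernoulli's inequality, $H_m\geq(1-\frac3{16N})^NH_l\geq\frac34H_l$ for
$l\in I_m$. Thus $M_l\leq2H_m$ for $l\in I_m\setminus\{m\}$, while
$M_m\leq H_m+e_m$. With $R:=\max\{H_m,e_m\}$, it follows that $M_l\leq2R$ for
every $l\in I_m$.

Now take $g_j(\y)\in\mathcal{G}_m$, belonging to an update started in period
$k\in I_m$. We have
\begin{align*}
\nS{g_j(\y)-\nabla f(\z_m)}
&\overset{(a)}{\leq}\sigma+L\nS{\y-\z_m}+\zeta\\
&\leq\sigma+\zeta+L\nS{\y-\z_k}+\sum_{l=k}^{m-1}L\nS{\z_{l+1}-\z_l}\\
&\overset{(b)}{\leq}\frac R6+\Big(\frac1{6N}+\frac18\Big)2R
\ \overset{(c)}{\leq}\ \frac R2 .
\end{align*}
In (a) we insert $\nabla f_j(\y)$ and $\nabla f_j(\z_m)$ and apply
Assumptions~\ref{as:noise}, \ref{as:smooth}, and~\ref{as:div}, the last at time
$mP$, when all users hold $\z_m$. Step (b) uses $6(\sigma+\zeta)\leq R$,
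\eqref{eq:move}, and $m-k\leq N$. Step (c) uses $N\geq4$. Hence
$e_m\leq\frac12\max\{H_m,e_m\}$. Since $e_m$ is finite, this forces
$e_m\leq H_m/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:horizon}}

Put $\eta_m:=B\gamma w_m$, so that $L\eta_m\leq1$. If $w_m>0$, then
\eqref{eq:update} and \eqref{eq:aggregate}, applied to the hub, give
$\z_{m+1}=\z_m-\eta_m\vv_m$. Here $\vv_m$ is a convex combination of members of
$\mathcal{G}_m$, with coefficients fixed by $\Sc$. By Lemma~\ref{lemma:error},
\[
\nS{\vv_m-\nabla f(\z_m)}^2\leq e_m^2\leq\tfrac14G_m^2+9(\sigma+\zeta)^2 .
\]
Lemma~\ref{lemma:descent} now yields
\[
\frac{B\gamma w_m}{2}\Big(\frac34G_m^2-9(\sigma+\zeta)^2\Big)
\leq\E\big[f(\z_m)-f(\z_{m+1})\,\big|\,\Sc\big].
\]
This also holds if $w_m=0$, when both sides vanish. Summed over $m<K$, the right
side telescopes to at most $\F$, which proves \eqref{eq:weighted}.

For \eqref{eq:horizon}, insert $w_m\geq c\Psi$ and $W\leq K\Psi$ into
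\eqref{eq:weighted} and divide by $cK\Psi$. Then use
$12(\sigma+\zeta)^2\leq18\sigma^2+36\zeta^2$ and take the expectation given
$\Q$. Finally, the minimum over $t$ is at most the average over the instants
$0,P,\dots,(K-1)P$. \hfill$\square$

\end{document}
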